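# Exponential Mutual Information Decay in Recurrent Language Models with Hyperbolic Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutual information in natural language decays as a power of the distance. In sequences generated by recurrent neural networks (RNNs) it is observed to decay exponentially. Existing explanations use linearity, contraction or continuous noise, and a chaotic network that samples tokens has none of these. In this paper we study smooth RNNs of any width, depth and finite vocabulary, with bounded state and invertible Jacobians. We assume that the gradients are *hyperbolic*: in each layer, every subspace of some fixed dimension is almost surely expanded at an exponential rate, and the directions transverse to it are contracted. We prove that, from almost every initial state, the mutual information approaches a periodic plateau exponentially fast, so it cannot decay as a power law. We then verify hyperbolicity for tanh RNNs with generic recurrent matrices and Gaussian token embeddings fed to every layer, at every gain outside a discrete set, once the vocabulary is large enough. If the Gaussian is truncated at a large radius, the plateau is zero. The proof needs no invariant volume, no invariant cones and no independence between the noise and the state.

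## 1 Introduction

A recurrent language model keeps a hidden state, samples a token from a distribution determined by that state, and updates the state with the token. Running this loop produces a random sequence. The decay of mutual information with distance in this sequence measures how much temporal dependence the model can express. For mixing hidden Markov models the decay is exponential [2]. In natural language it is close to a power law [2, 3], and the decay of token correlations enters recent derivations of neural scaling laws [4].

Shen [1] proved exponential decay for stable linear RNNs with Gaussian output and observed it in nonlinear RNNs trained on symbolic data. That paper suggests an analogy with van Hove's theorem, by which one-dimensional systems with short-range interactions are never critical [5]. It leaves open the analysis of nonlinear models and the relation of this picture to the flow of gradients.

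The analogy is convincing when gradients vanish, because the influence of a past token then decays exponentially. But nonlinear RNNs can be chaotic [6]. Changing one token can then alter predictions arbitrarily far in the future, even if all later tokens are held fixed, so the effective interaction is not short-ranged. Sampling does not obviously help. After finitely many steps the state has only finitely many possible values, so arguments based on transition densities do not apply.

We show that a van Hove theorem holds nevertheless. Theorem 1 concerns smooth networks with bounded state and invertible Jacobians whose gradients are hyperbolic. They may explode in some directions and vanish in the others. Almost every initial state then leads to one of finitely many cycles of phases, and within each phase the mutual information decays exponentially. Theorem 2 verifies the hypothesis for tanh RNNs with generic recurrent matrices and large Gaussian vocabularies, at all gains outside a discrete set. Networks with singular Jacobians, which include typical LSTMs, are not covered.

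## 2 Related Work

**Memory of RNNs.** Beyond [1], exponential decay of correlations has been derived perturbatively for linearized RNNs [9]. Ref. [7] gives conditions for geometric ergodicity of RNN and LSTM time series whose output noise has a positive density. Ref. [8] studies contractive networks. Random maps with state-dependent probabilities are well understood when they contract on average [10]. None of these settings includes a chaotic network with discrete output.

**Random Dynamics.** Conditions on the average growth of every subspace, together with nonzero Lyapunov exponents, were used by Dolgopyat and Krikorian to prove ergodicity [11]. The closest results to ours are due to DeWitt and Dolgopyat. They prove exponential mixing for area-preserving surface diffeomorphisms that expand on average [12]. In any dimension they prove an essential spectral gap for volume-preserving systems that coexpand on average, stable under small perturbations [13]. The latter result allows zero exponents, which ours does not. Ben Ovadia obtains quasi-compactness on a Sobolev space for dissipative systems under a different hypothesis, effective expansion on average [14]. See also [15, 16]. In [12–14] the maps are chosen independently of the state. Theorem 1 allows any dimension, arbitrarily strong dissipation and state-dependent probabilities. It also allows the invariant subspaces that stacking layers creates.

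**Techniques.** Norms built from integrals over small surfaces come from [17, 18], where the surfaces lie in an invariant cone. We admit surfaces in all directions and tie their size to the square root of their separation. This is the scaling of curvelets, whose use in the conservative problem is attributed to Z. Zhang in [13]. The spectral arguments follow [19–21]. Obtaining expansion on average by discretizing continuous noise follows [22, 23].

To our knowledge, this is the first proof of exponential decay of mutual information for token-generating RNNs with positive Lyapunov exponents.

## 3 Mutual Information

For random variables with finitely many values, $I(X;Y)=H(X)+H(Y)-H(X,Y)$, where $H$ is the entropy. In experiments the joint law is estimated from one long generated text, and we follow that practice. For an infinite sequence and $\tau\ge1$, let

$$
\hat p_\tau(x,y)=\lim_{N\to\infty}\frac1N\,\#\{t<N:\ x_t=x,\ x_{t+\tau}=y\},\tag{1}
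$$

and let $I(\tau)$ be the mutual information of $\hat p_\tau$. For a stationary ergodic process this equals $I(x_t;x_{t+\tau})$. We do not assume stationarity. The existence of the limit is part of our result.

## 4 Recurrent Neural Networks

### 4.1 Nonlinear RNNs as Random Dynamical Systems

A network of depth $d$ has state $h=(h^1,\dots,h^d)\in\mathbb R^{m_1}\times\dots\times\mathbb R^{m_d}=\mathbb R^m$. It generates tokens in $\{1,\dots,V\}$ by

$$
\Pr(x_t=x\mid h_0,x_0,\dots,x_{t-1})=p_x(h_t),\qquad h_{t+1}=f_{x_t}(h_t).\tag{2}
$$

A map between products of $d$ spaces is *triangular* if its $\ell$-th component depends only on the first $\ell$ arguments. We call the network *regular* if:

- all $p_x$ and $f_x$ are smooth, and each $f_x$ is triangular;
- there is a nonempty compact set $K$ with $f_x(K)\subset\operatorname{int}K$, on which every Jacobian $Df_x$ is invertible.

The main example is the stacked tanh RNN with gain $\gamma>0$ and softmax output:

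$$
h^\ell_{t+1}=\tanh\big(\gamma U^\ell h^\ell_t+W^\ell h^{\ell-1}_{t+1}+e^\ell_{x_t}\big),\qquad p_x(h)\propto \exp(o_x\cdot h+b_x).\tag{3}
$$

The $W$ term is absent for $\ell=1$. This network is regular on $K=[-1,1]^m$ whenever the matrices $U^\ell$ are invertible.

Let $A_n$ be the block-diagonal matrix with blocks $\partial h_n^\ell/\partial h_0^\ell$, computed with the sampled tokens held fixed, as in backpropagation through time. Fix integers $0\le u_\ell\le m_\ell$, and let $\mathcal G$ be the set of subspaces $E=\bigoplus_\ell E^\ell$ with $E^\ell\subset\mathbb R^{m_\ell}$ and $\dim E^\ell=u_\ell$. Put

$$
c(A,E)=\max\Big\{\|(A|_E)^{-1}\|,\ \|\mathrm{pr}_{(AE)^\perp}A\|\Big\},\qquad c_n=c(A_n,E),\tag{4}
$$

where $\mathrm{pr}$ is orthogonal projection. Thus $c<1$ says that $A$ expands $E$ and contracts distances to $E$.

**Definition.** A regular network is *hyperbolic* if, for some choice of the $u_\ell$, every $h_0\in K$ and every $E\in\mathcal G$, we have $\limsup_n n^{-1}\ln c_n<0$ almost surely.

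Informally, layer $\ell$ has $u_\ell$ positive and $m_\ell-u_\ell$ negative Lyapunov exponents, and a subspace chosen in advance almost surely avoids the contracting directions. Vanishing gradients are the case in which all $u_\ell=0$. Lemma 1 shows that hyperbolicity is equivalent to the finite-time condition

$$
\sup_{h_0\in K,\,E\in\mathcal G}\ \mathbb E\,\ln c_n<0\quad\text{for some }n.\tag{5}
$$

In particular, it survives small changes of the weights.

**Theorem 1.** *For a regular hyperbolic network there are constants $C,\xi<\infty$ and finitely many mutually singular probability measures $\pi_i$ on $K$, called phases, which are permuted by one step of (2) and have the following properties.*

*(a) If $h_0\sim\pi_i$, then $I(x_0;x_\tau)\le Ce^{-\tau/\xi}$.*

*(b) For Lebesgue-almost every $h_0\in\operatorname{int}K$, almost surely, the limits (1) exist. They are the pair probabilities of the stationary process obtained by averaging over one cycle of phases. If this cycle has length $k$, then*

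$$
|I(\tau)-I_\infty(\tau)|\le Ce^{-\tau/\xi},\tag{6}
$$

*where $I_\infty$ has period $k$ and $0\le I_\infty\le\ln k$. In particular, if $I(\tau)$ tends to zero, it does so exponentially.*

We sketch the argument here and give it in full in Appendix A. In a chaotic network, the probability of a distant token can be a very rough function of the present state. We therefore measure a function only through its averages over small discs of dimension $\sum u_\ell$, and through the change in such an average when the disc is displaced sideways. A typical word enlarges the disc and reduces the displacement. An atypical word may do the opposite. We choose norms in which it costs only a small power of $c_n$, so that hyperbolicity gives a gain on average. The transition operator is then a finite matrix up to an exponentially decaying remainder, and positivity forces this matrix to be a permutation.

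### 4.2 Random Vocabularies

Let $\nu$ be a Gaussian law for the token parameters $a=(e,o,b)\in\mathbb R^{2m+1}$ in (3), with nondegenerate $e$-marginal. The parameters may be correlated, so tied embeddings are allowed. For $d=1$ this is the usual Elman network. For $d>1$ every layer sees the token. Let $\nu_R$ be $\nu$ conditioned on $|a|\le R$, and let $\nu_\infty=\nu$.

**Theorem 2.** *Fix $\nu$, arbitrary matrices $W^\ell$, and invertible matrices $U^\ell$ such that neither $U^\ell$ nor its inverse has a zero entry. There is a set $\mathcal C\subset(0,\infty)$, finite in every bounded interval, with the following property. For each $\gamma\notin\mathcal C$ there is $R_0<\infty$ such that, if $R\in[R_0,\infty]$ and $a_1,a_2,\dots$ are independent samples from $\nu_R$, then almost surely, for all sufficiently large $V$:*

*(a) the network (3) with tokens $a_1,\dots,a_V$ is hyperbolic, so Theorem 1 applies;*

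*(b) if $R<\infty$, it has a single phase. Hence, from almost every initial state, almost surely $I(\tau)\le Ce^{-\tau/\xi}$ for all $\tau\ge1$.*

The proof is in Appendix B. The set $\mathcal C$ consists of the gains at which the model with a continuum of tokens has a zero Lyapunov exponent. The conclusion holds at a fixed finite $V$ for all lags, with no residual discretization error.

Positive exponents do occur. Take $d=1$, $e\sim\mathcal N(0,\mathrm{Id})$, $o=-\gamma U^{\mathsf T}e$ and $b=0$. By (B.1), the preactivations of the continuum model are independent standard Gaussians, so each exponent is $\ln\gamma$ plus a constant. For $m\ge2$ these constants are not all equal, by Furstenberg's theorem [24] and Lemma 5. Exponents of both signs therefore occur on an interval of gains.

## 5 Discussion

The usual proof of van Hove's theorem rests on a compact transfer operator, supplied by the short range of the interaction. In a chaotic RNN the interaction need not decay. Theorem 1 obtains a quasi-compact transfer operator from the Jacobians instead.

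This also links the statistical picture to gradients. Vanishing gradients are the standard explanation of forgetting [25]. Under hyperbolicity, exploding gradients give the same exponential law. Among regular networks and typical initial states, a power law requires (5) to fail for every choice of the $u_\ell$. For the networks of Theorem 2, no fixed gain outside $\mathcal C$ permits this failure at large vocabulary.

The plateau in (6) is the effect that [1] illustrates with repetitive sequences. In a hyperbolic network it has only one source, the position within a finite cycle of phases.

The results have several limits:

- The Jacobian of a standard LSTM is singular wherever an updated cell value is zero, so such a network is not regular.
- Theorem 1 holds for every finite vocabulary, but we prove that hyperbolicity is typical only for large ones, with no explicit bound on $V$ or $\xi$.
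- A prescribed initial state such as $h_0=0$ may lie in the exceptional null set. In (3), a start symbol with its own generic embedding avoids this.
- We make no claim about non-hyperbolic networks. Some hypothesis is needed for (6), since a state that rotates by an irrational angle regardless of the token can make $I(\tau)$ quasi-periodic.

## 6 Conclusion

Regular hyperbolic RNNs, started from typical states, cannot generate power-law mutual information, even when they are chaotic and their only randomness is the choice of a token. This class contains generic tanh RNNs with large Gaussian vocabularies, outside a discrete set of gains. Singular Jacobians, zero exponents and the prevalence of hyperbolicity for small vocabularies remain to be understood.

## Appendix A. Exponential Mutual Information in Hyperbolic RNNs

We prove Theorem 1 in five steps:

1. turn hyperbolicity into a moment bound;
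2. define two seminorms by averaging over discs;
3. derive recurrence inequalities for them;
4. find the asymptotic form of the transition operator;
5. compute the mutual information.

### Problem Setup

For a word $w=x_0\dots x_{n-1}$, let $f_w=f_{x_{n-1}}\circ\dots\circ f_{x_0}$, and let $p_w(h)$ be its probability from state $h$. For a triangular map $F$, let $F'$ be the block-diagonal part of its derivative. It obeys the chain rule, and $A_n=f_w'(h_0)$. From (4),

$$
c(\tilde AA,E)\le c(\tilde A,AE)\,c(A,E),\qquad |\ln c(A,E)|\le\ln\max(\|A\|,\|A^{-1}\|).\tag{A.1}
$$

Steps 1–4 also apply when tokens range over a compact metric space with a probability measure, $p_x$ is a density, and $f_x,p_x$ depend continuously on $x$ in $C^2_{\rm loc}$. Sums over words then become integrals. Appendix B uses this.

### Moment Bound

**Lemma 1.** *For a regular network and fixed $u_\ell$, hyperbolicity and (5) are both equivalent to the existence of $\beta\in(0,1]$, $\rho<1$ and $C$ with*

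$$
\sup_{h_0,E}\mathbb E\,c_n^\beta\le C\rho^n\quad\text{for all }n.\tag{A.2}
$$

*Proof.* Let $\hat P$ be the transition operator of the chain $(h_t,A_tE)$ on $K\times\mathcal G$, and put $F_n(z)=\mathbb E_z\ln c_n$. These functions are continuous. By (A.1), $|F_n|\le Cn$ and $F_{n+k}\le F_n+\hat P^nF_k$. Cutting $[0,N)$ into blocks of length $k$ and summing over the $k$ offsets gives

$$
kF_N\le\sum_{j<N}\hat P^jF_k+3Ck^2 .
$$

If (5) fails, choose $z_N$ with $F_N(z_N)\ge0$. Average the laws at times $0,\dots,N-1$ of the chain started at $z_N$, and let $\hat\mu$ be a weak limit point of these averages. Then $\hat\mu(F_k)\ge0$ for every $k$. But hyperbolicity and the reverse Fatou lemma give $\limsup_k\hat\mu(F_k)/k<0$. So hyperbolicity implies (5).

If (5) holds for $n$, then $\mathbb Ec_n^\beta\le1+\beta\,\mathbb E\ln c_n+O(\beta^2)$ is uniformly below one for small $\beta$. The Markov property and (A.1) give (A.2). Finally, (A.2) implies hyperbolicity by Markov's inequality and Borel–Cantelli. ∎

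By continuity, invertibility and (5) persist on a compact neighbourhood $K'$ of $K$ with $f_x(K')\subset K$. We use (A.2) on $K'$. Set

$$
\alpha=\frac{\beta}{2d+3}\le\frac15,\qquad \omega(c)=c^{\alpha/(d+1)}+c^{(2d+3)\alpha}.
$$

By Jensen's inequality, $\sup\mathbb E\,\omega(c_n)\to0$.

Fix a smooth $\chi:\mathbb R^m\to[0,1]$ equal to one on $K$ and supported in $\operatorname{int}K'$. Define

$$
T_xg=\chi\,p_x\,(g\circ f_x),\qquad P=\sum_xT_x .
$$

Then $P^ng=\sum_{|w|=n}\chi p_w\,(g\circ f_w)$, and on $K$ the operator $P$ is the transition operator of $h_t$.

### Averages over Discs

In this step and the next, $C$ denotes constants depending only on the dimensions. Write $\mathbb R^u=\prod_\ell\mathbb R^{u_\ell}$, and let $B$ be its closed unit ball. If all $u_\ell=0$, integration over $\mathbb R^u$ means evaluation. The $C^2$ norm is the largest of the sup norms of the derivatives of order at most two.

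Let $\delta_r$ multiply the $\ell$-th block of $\mathbb R^m$ or $\mathbb R^u$ by $r^{d+1-\ell}$. It commutes with block-diagonal maps. For a triangular $C^2$ map $F$ and $r\le1$,

$$
F(y+\delta_rz)=F(y)+\delta_r\big[F'(y)z+\mathcal R(z)\big],\qquad \|\mathcal R\|_{C^2}=O(r)\tag{A.3}
$$

on bounded sets of $z$, and $\mathcal R$ is triangular. Indeed, after rescaling, every derivative with respect to a lower layer and every second derivative carries a factor of at most $r$. When a remainder is a function of $v\in\mathbb R^u$, only its values on $B$ will matter. We make its bound global by multiplying its $\ell$-th component by a fixed bump function of $(v^1,\dots,v^\ell)$. This preserves triangularity.

We use three kinds of objects:

- A *frame* is a block-diagonal linear isometry $J:\mathbb R^u\to\mathbb R^m$. Its range is some $E\in\mathcal G$.
- A *displacement* is a triangular map $\phi:\mathbb R^u\to E^\perp$ with $\|\phi\|_{C^2}\le1$.
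- A *probe* is a 1-Lipschitz function $\psi$ on $\mathbb R^u$, supported in $B$, with $|\psi|\le1$.

For a bounded function $g$ on $\mathbb R^m$ with bounded continuous gradient, written $g\in C^1_b$, put

$$
\langle g;\Gamma,\psi\rangle_{h,r}=\int g\big(h+\delta_r\Gamma(v)\big)\psi(v)\,dv .
$$

For a number $r_0\le1$ to be chosen later, define

$$
N_1(g)=\sup_{r\le r_0}\ r^\alpha\,|\langle g;J,\psi\rangle_{h,r}|,
$$

$$
N_2(g)=\sup_{r/r_0\le\theta\le1}\ r^\alpha\theta^{-2\alpha}\,\big|\langle g;J+\theta\phi,\psi\rangle_{h,r}-\langle g;J,\psi\rangle_{h,r}\big| .
$$

Here $r>0$, and the suprema also run over all $h\in\mathbb R^m$, frames, displacements and probes. Both are finite on $C_b^1$.

In the next two lemmas, $M:\mathbb R^u\to\mathbb R^m$ is block diagonal with range $E$, and $|Mv|\ge\sigma|v|$ for some $\sigma>0$. For $s>0$ put $s_+=\max(s,s^d)$ and $s_-=\min(s,s^d)$. We assume $s_+\le\sigma$ and $rs/r_0\le\theta\le1$.

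**Lemma 2 (cutting).** *Let $\psi$ be supported in $2B$, with $|\psi|\le1$ and $\operatorname{Lip}\psi\le\sigma/s_+$.*

*(i) $|\langle g;M,\psi\rangle_{h,r}|\le C(rs)^{-\alpha}N_1(g)$.*

*(ii) If $\Phi:\mathbb R^u\to E^\perp$ is triangular and $\|\Phi\|_{C^2}\le s_-\theta$, then*

$$
|\langle g;M+\Phi,\psi\rangle_{h,r}-\langle g;M,\psi\rangle_{h,r}|\le C(rs)^{-\alpha}\theta^{2\alpha}N_2(g).
$$

*Proof.* Write $M=\delta_sJQ$, with $J$ a frame and $Q$ block diagonal. Then $\|Q^{-1}\|\le s_+/\sigma\le1$. After the substitution $z=Qv$, the argument of $g$ becomes

$$
h+\delta_{rs}\big(Jz+\delta_s^{-1}\Phi(Q^{-1}z)\big).
$$

The last term in the parentheses is $\theta$ times a displacement. The weight becomes $|\det Q|^{-1}\psi\circ Q^{-1}$, and $\psi\circ Q^{-1}$ is 1-Lipschitz and bounded by one.

Split the integral by a fixed partition of unity, consisting of the lattice translates of a bump supported in $B$. Since $B\subset QB$, at most $C|\det Q|$ pieces meet $Q(2B)$. Each piece of the weight is $C|\det Q|^{-1}$ times a translated probe. Apply the definitions at scale $rs$ and sum. ∎

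The constant does not depend on $M$. This is why dissipation costs nothing.

**Lemma 3 (sliding).** *Let $\psi$ be a probe. Let $\Phi:\mathbb R^u\to\mathbb R^m$ be triangular, with $\|\Phi\|_{C^2}\le\epsilon\sigma$, $0<\epsilon\le\frac12$, and $8\|\mathrm{pr}_{E^\perp}\Phi\|_{C^2}\le s_-\theta$. Then*

$$
|\langle g;M+\Phi,\psi\rangle_{h,r}-\langle g;M,\psi\rangle_{h,r}|\le C(rs)^{-\alpha}\big[\theta^{2\alpha}N_2(g)+\epsilon^{1-\alpha}N_1(g)\big].
$$

*Proof.* Write $\Phi=M\Delta+\Phi^\perp$ with $\Phi^\perp=\mathrm{pr}_{E^\perp}\Phi$. Then $\Delta$ is triangular and $\|\Delta\|_{C^2}\le\epsilon$. So $\mathrm{id}+\Delta$ has a triangular inverse $\Xi$, with $\|D\Xi\|\le2$ and $\|\Xi-\mathrm{id}\|_{C^2}\le8\epsilon$. Changing variables gives

$$
\langle g;M+\Phi,\psi\rangle_{h,r}=\langle g;M+\Phi^\perp\circ\Xi,\tilde\psi\rangle_{h,r},\qquad\tilde\psi=(\psi\circ\Xi)\det D\Xi .
$$

Here $\|\Phi^\perp\circ\Xi\|_{C^2}\le8\|\Phi^\perp\|_{C^2}$. The function $\tilde\psi$ is supported in $2B$, is $C$-Lipschitz, and satisfies $|\tilde\psi-\psi|\le C\epsilon$. Use Lemma 2(ii) to remove $\Phi^\perp\circ\Xi$. Then apply Lemma 2(i) to $(\tilde\psi-\psi)/(C\epsilon)$, with $\epsilon s$ in place of $s$. This is allowed because $(\epsilon s)_+\le\epsilon\sigma$. ∎

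**Lemma 4 (curved discs).** *Fix $H\ge1$ and $r\le r_0$. Consider probes $\psi$ and triangular maps $\Gamma$ on $2B$ with $\|\Gamma\|_{C^2}\le H$ and $|\Gamma'(v)z|\ge|z|/H$.*

*(i) For $0<\eta\le\eta_H$,*

$$
r^\alpha|\langle g;\Gamma,\psi\rangle_{h,r}|\le C_H\big[\eta^{-\alpha}N_1(g)+\eta^\alpha N_2(g)\big].
$$

*The constants $\eta_H,C_H$ do not depend on $r_0$.*

*(ii) For fixed $h$ and $r$, these functionals form a relatively compact set in the norm dual to $N_1+N_2$. They depend continuously, in that norm, on $(\Gamma,\psi)\in C^1\times C^0$.*

*Proof.* Split $\psi$ by the partition of unity rescaled by $\delta_\eta$. There are at most $C/\det\delta_\eta$ pieces, where the determinant is taken on $\mathbb R^u$. On the piece centred at $v_j$, substitute $v=v_j+\delta_\eta z$. By (A.3), this piece equals

$$
\det\delta_\eta\cdot\langle g;\Gamma'(v_j)+\Phi_j,\psi_j\rangle_{h_j,\,r\eta},
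$$

where $h_j=h+\delta_r\Gamma(v_j)$, $\|\Phi_j\|_{C^2}\le C_H\eta$, and $\psi_j/C$ is a probe. Apply Lemma 3 with $s=\sigma=1/H$, and with $\theta$ and $\epsilon$ large multiples of $\eta$. Dropping all the $\Phi_j$ changes the sum by at most $C_Hr^{-\alpha}\eta^\alpha(N_1+N_2)(g)$. Lemma 2(i) now gives (i).

For (ii), this uniform approximation and the Arzelà–Ascoli theorem reduce the claim to norm continuity of $\langle\,\cdot\,;M,\psi\rangle_{h,r}$ in $(h,M,\psi)$ at a fixed scale. A change of size $\epsilon$ in $(h,M)$ is a perturbation with $\|\Phi\|_{C^2}=O(\epsilon)$. Lemma 3, with $s=\theta$ a large multiple of $\epsilon^{1/(d+1)}$, bounds its effect by $O(\theta^\alpha)$. A change of size $\epsilon$ in the sup norm of $\psi$ has effect $O(\epsilon^{1-\alpha})$, by Lemma 2(i) with $s$ a small multiple of $\epsilon$. ∎

### Deriving Recurrence Inequalities

Fix $n$. We write $L$ for constants that may depend on $n$ and the network, but not on $r_0$. We take $r_0$, $\theta_0$ and $r_1/r_0$ to be positive and small in terms of $L$. We also require that every ball of radius $3r_0$ meeting $\operatorname{supp}\chi$ lies in $K'$.

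Let $N_1^*$ be the part of the supremum $N_1$ with $r\le r_1$, and let $N_2^*$ be the part of $N_2$ with $\theta\le\theta_0$. Then

$$
N_1\le C(r_0/r_1)^\alpha N_1^*,\qquad N_2\le\max(N_2^*,\,L_1N_1),\tag{A.4}
$$

where $L_1$ depends only on $\theta_0$, $\alpha$ and the dimensions. The first bound follows from the proof of Lemma 2(i) with $s=r_1/r_0$. For the second, Lemma 4(i) with small $\eta$ bounds every term of $N_2$ with $\theta\ge\theta_0$ by $\frac12N_2+\frac12L_1N_1$.

Let $f$ be the identity or some $f_w$ with $|w|\le n$. Let $q$ be smooth and supported in $\operatorname{supp}\chi$, and put $Tg=q\,(g\circ f)$. In estimating $Tg$, only centres $h\in K'$ matter. For such a centre and a frame $J$ with range $E$, set

$$
A=f'(h),\quad c=c(A,E)\in[1/L,L],\quad M=AJ,\quad\sigma=1/c,\quad\bar q=|q(h)|+Cr_0\|q\|_{C^1}.
$$

By (A.3), for $0\le\theta\le1$,

$$
\langle Tg;J+\theta\phi,\psi\rangle_{h,r}=\langle g;M+\Phi_\theta,\psi_\theta\rangle_{f(h),r},\qquad\|\Phi_\theta-\theta A\phi\|_{C^2}\le Lr .\tag{A.5}
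$$

The weight $\psi_\theta(v)=q(h+\delta_r(Jv+\theta\phi(v)))\psi(v)$ differs from $q(h)\psi$ by $Cr\|q\|_{C^1}$ times a probe. In particular, it is $\bar q$ times a probe.

*Flat discs.* Let $r\le r_1$, and choose $s$ with $s_+=1/c$. Then $s^{-\alpha}\le\omega(c)$. Apply Lemma 3 to $\Phi_0$, with $\theta'=rs/r_0$ in place of $\theta$ and $\epsilon=\frac12$. Its hypotheses hold for small $r_0$, because $\|\Phi_0\|_{C^2}\le Lr$, and $\theta'\le1$ because $r_1/r_0$ is small. Adding Lemma 2(i) gives

$$
r^\alpha|\langle Tg;J,\psi\rangle_{h,r}|\le C\bar q\,\omega(c)\big[N_1(g)+L(r_1/r_0)^{2\alpha}N_2(g)\big].\tag{A.6}
$$

*Displaced discs.* Let $r/r_0\le\theta\le\theta_0$. Both $\Phi_0$ and $\Phi_\theta$ have $C^2$ norm at most $L\theta$. By (4), their components normal to $AE$ have $C^2$ norm at most $c\theta+Lr_0\theta\le2c\theta$. Put

$$
s=\min\big(c^{1/(d+1)},\,c^{-1}\big),\qquad\theta'=16\,c\,s^{-d}\,\theta .
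$$

Then $s\le1$, $s_+=s\le\sigma$ and $s_-\theta'=16c\theta$. Also $rs/r_0\le s\theta\le\theta'\le1$. Checking the cases $c\le1$ and $c\ge1$ gives

$$
s^{-\alpha}(\theta'/\theta)^{2\alpha}\le C\omega(c).
$$

Use Lemma 3, with $\theta'$ and $\epsilon=L\theta$, to remove $\Phi_\theta$ and $\Phi_0$ from (A.5). The remaining difference is $\langle g;M,\psi_\theta-\psi_0\rangle_{f(h),r}$. By Lemma 2(i) it is at most $Lr^{1-\alpha}\|q\|_{C^1}N_1(g)$ in absolute value. Since $r\le\theta$ and $1-\alpha\ge2\alpha$, we obtain

$$
r^\alpha\theta^{-2\alpha}\big|\langle Tg;J+\theta\phi,\psi\rangle_{h,r}-\langle Tg;J,\psi\rangle_{h,r}\big|\le C\bar q\,\omega(c)N_2(g)+L\|q\|_{C^1}N_1(g).\tag{A.7}
$$

*Summing over words.* Take $f=f_w$ and $q=\chi p_w$, with $|w|=n$. Then

$$
\sum_w\bar q\,\omega(c)\le\sup\mathbb E\,\omega(c_n)+Lr_0 .
$$

The constant $C$ in (A.6) and (A.7) is independent of $n$. We can therefore fix $n$, and then $r_0$ and $\theta_0$, so that

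$$
N_1^*(P^ng)\le\tfrac1{12}N_1(g)+L(r_1/r_0)^{2\alpha}N_2(g),\qquad
N_2^*(P^ng)\le\tfrac1{12}N_2(g)+LN_1(g).
$$

With this $L$, put $\Lambda=\max(L_1,12L)$, and fix $r_1$ so small that $2\Lambda L(r_1/r_0)^{2\alpha}\le\frac1{12}$. Define $\|g\|=N_2(g)+\Lambda N_1(g)$.

Let $N_0$ be the part of $N_1$ with $r_1\le r\le r_0$ and $h\in K'$. By (A.4), the norm of $P^ng$ is at most $N_2^*+2\Lambda(N_1^*+N_0)$ evaluated at $P^ng$. Hence

$$
\|P^ng\|\le\tfrac14\|g\|+2\Lambda N_0(P^ng).\tag{A.8}
$$

Let $\mathcal B$ be the completion of the complex space $C_b^1$ in this norm. By (A.4), (A.6) and (A.7), the operators $T_x$, $P$, and multiplication by $\chi$ times any smooth function are bounded on $\mathcal B$. Inequality (A.8) extends to $\mathcal B$.

### Asymptotic Analysis

The functionals defining $N_0$ are relatively compact in $\mathcal B^*$. This follows from Lemma 4(ii), after absorbing the centre and the scale into $\Gamma$. So (A.8) gives finitely many $\lambda_j\in\mathcal B^*$ with

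$$
\|P^ng\|\le\tfrac13\|g\|+\max_j|\lambda_j(g)| .
$$

The image of the unit ball under $P^n$ is therefore covered by finitely many balls of radius $\frac34$. By Nussbaum's theorem [19], such a covering implies that the spectrum of $P^n$ outside the disc of radius $\frac34$ consists of isolated eigenvalues of finite algebraic multiplicity. Let $\Pi$ be the spectral projection of $P$ for the eigenvalues of modulus at least one. It has finite rank, and for some $\rho<1$,

$$
P^t=P^t\Pi+O(\rho^t)\quad\text{in operator norm}.\tag{A.9}
$$

For $g\in C^1_b$ and $t\ge1$ we have $|P^tg|\le\sup_K|g|$. Iterating (A.8) gives

$$
\limsup_t\|P^tg\|\le C\Lambda\sup_K|g| .\tag{A.10}
$$

The range of $\Pi$ equals $\Pi C^1_b$, so the powers of $P$ are bounded on it. Hence $P$ is diagonalizable there, with eigenvalues of modulus one. Choose $t_j\to\infty$ with $P^{t_j}\to\Pi$.

Call a signed measure on $K$ *admissible* if it extends to an element of $\mathcal B^*$. Operators act on measures from the right. Admissibility is preserved by $T_x$, by $P$ and by multiplication by smooth functions. A smooth density supported in $\operatorname{int}K$ is admissible, by a partition of unity and Fubini's theorem.

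Let $\mathcal F$ be the finite-dimensional space of real functionals $\lambda\in\mathcal B^*$ with $\lambda\Pi=\lambda$. By (A.10), they are signed measures on $K$. For admissible $\mu$, the measure $\mu\Pi$ is the weak limit of $\mu P^{t_j}$. So $\mu\mapsto\mu\Pi$ preserves order and total mass.

We claim that $\lambda\in\mathcal F$ implies $|\lambda|\in\mathcal F$. Every weak limit point of $|\lambda|P^{t_j}$ dominates $\pm\lambda$ and has the same mass as $|\lambda|$. Therefore $|\lambda|P^{t_j}\to|\lambda|$. Choose smooth $\varphi_k$ with $\varphi_k\lambda\to|\lambda|$ in total variation. Then

$$
\big\|(\varphi_k\lambda)\Pi-|\lambda|\big\|_{TV}\le\big\|\varphi_k\lambda-|\lambda|\big\|_{TV}\to0 .
$$

Since $\mathcal F$ is finite-dimensional, the claim follows.

A finite-dimensional vector lattice of measures has a basis of mutually singular probability measures [26]. These are the phases $\pi_i$. On $\mathcal F$, both $P$ and its inverse $\lim_jP^{t_j-1}$ preserve the simplex of probability measures. Hence $P$ permutes its vertices, which are the phases. Write $\pi_{i,t}=\pi_iP^t$.

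Suppose $\mu$ is admissible and $0\le\mu\le\pi_i$. Then $0\le\mu\Pi\le\pi_i$, so $\mu\Pi=\mu(K)\pi_i$. With (A.9), this gives

$$
\mu(P^tg)=\mu(K)\,\pi_{i,t}(g)+O(\rho^t\|g\|).\tag{A.11}
$$

By linearity, (A.11) also holds for $\mu=\varphi\pi_i$ with $\varphi$ smooth.

### Mutual Information Computation

From now on the vocabulary is finite, and smooth functions are multiplied by $\chi$ without mention. The measure $\pi_iT_x$ is admissible, has mass $\pi_i(p_x)$, and lies between $0$ and the phase $\pi_{i,1}$. For $h_0\sim\pi_i$, (A.11) gives

$$
\Pr(x_0=x,\ x_\tau=y)=(\pi_iT_x)(P^{\tau-1}p_y)=\pi_i(p_x)\,\pi_{i,\tau}(p_y)+O(\rho^\tau).\tag{A.12}
$$

The main term is a product law. Entropy is Hölder continuous on a finite simplex, so part (a) follows.

Now average (A.12) over a cycle of $k$ phases. The main term becomes a mixture of $k$ product laws and has period $k$ in $\tau$. Its mutual information $I_\infty(\tau)$ is at most $\ln k$, by data processing. This proves (6) for the stationary process attached to each cycle.

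It remains to identify the limits (1). Let $\mu_1,\mu_2,\dots$ be the averages of the phases over the finitely many cycles. Let $h_0$ have a smooth density $\mu$ supported in $\operatorname{int}K$, and write $\mu\Pi=\sum w_i\pi_i$. For real smooth $g,\tilde g$ and $s\le t$, (A.9) and (A.11) give

$$
\mathbb E\,g(h_s)\tilde g(h_t)=\sum_iw_i\,\pi_{i,s}(g)\,\pi_{i,t}(\tilde g)+O(\rho^s+\rho^{t-s}).
$$

Let $\bar\mu_N$ be the empirical measure of $h_0,\dots,h_{N-1}$, and let $\bar w_j$ be the total weight of cycle $j$. For $N\le N'$,

$$
\mathbb E\,\bar\mu_N(g)\,\bar\mu_{N'}(\tilde g)=\sum_j\bar w_j\,\mu_j(g)\,\mu_j(\tilde g)+O(1/N).
$$

So $\bar\mu_N(g)$ converges in $L^2$, with mean square error $O(1/N)$. It converges almost surely along the squares, and hence along all $N$, because $g$ is bounded. Using a countable dense set of functions, $\bar\mu_N$ converges weakly, almost surely, to a random probability measure $\bar\mu$ with

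$$
\mathbb E\,[\bar\mu\otimes\bar\mu]=\sum_j\bar w_j\,\mu_j\otimes\mu_j .
$$

Choose disjoint Borel sets $X_j$ carrying the $\mu_j$. The identity shows that $\bar\mu$ is almost surely carried by a single $X_j$. Applied to $G\otimes G$ with $G=\mathbf 1_{X_j}(g-\mu_j(g))$, it shows that $\bar\mu(G)=0$ almost surely. Therefore $\bar\mu$ is almost surely one of the $\mu_j$. By Fubini's theorem, this holds for Lebesgue-almost every $h_0\in\operatorname{int}K$.

Finally, the variables

$$
\mathbf 1\{x_t=x,\ x_{t+\tau}=y\}-(T_xP^{\tau-1}p_y)(h_t)
$$

are bounded martingale differences along each residue class of $t$ modulo $\tau+1$. Their averages tend to zero almost surely. Thus $\hat p_\tau(x,y)=\bar\mu(T_xP^{\tau-1}p_y)$, which proves part (b). ∎

## Appendix B. Hyperbolicity of Tanh RNNs with Random Vocabularies

We prove Theorem 2 by studying a model with a continuum of tokens and transferring (5) to finite vocabularies. Throughout, $K=[-1,1]^m$, $K'=[-2,2]^m$, and initial states range over $K'$.

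### The Continuum Model

Given a law $\mu$ on token parameters, sample the token $a=(e,o,b)$ at state $h$ from

$$
Z_\mu(h)^{-1}\exp(o\cdot h+b)\,\mu(da),
$$

where $Z_\mu$ is the normalizer. A finite vocabulary corresponds to its empirical measure.

Take $\mu=\nu$. Exponential tilting shifts the mean of a Gaussian, so $e\sim\mathcal N(e_0+\Sigma_{eo}h,\Sigma_{ee})$ for a fixed vector $e_0$. Let $y$ be the vector of preactivations, so that the next state is $\tanh y$. Write $U$ for the block-diagonal matrix of the $U^\ell$, and $W$ for the strictly lower block-triangular matrix of the $W^\ell$. The change of variables $e=y-W\tanh y-\gamma Uh$ is bijective and has Jacobian determinant one. Hence $y$ has density

$$
k_\gamma(h,y)=\varphi_{\Sigma_{ee}}\big(y-W\tanh y-(\gamma U+\Sigma_{eo})h-e_0\big),\tag{B.1}
$$

where $\varphi_\Sigma$ is the centred Gaussian density. For bounded complex $\gamma$ and $h\in K'$, its modulus has a uniform Gaussian upper bound. For real $\gamma$ it also dominates a multiple of a fixed Gaussian density $k_*$, uniformly in $h$.

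### Lyapunov Exponents

Fix a layer, and write $U$, $A_n$ and $m$ for its recurrent matrix, Jacobian block and width. Its one-step Jacobian is $\gamma SU$, where $S=\operatorname{diag}(\operatorname{sech}^2y^\ell)$.

**Lemma 5.** *If the $y_t$ are independent with density $k_*$, then for some $n$ the law of $S_nU\cdots S_1U$ dominates a positive multiple of Haar measure on a nonempty open set $O\subset GL_m(\mathbb R)$.*

*Proof.* Let $\mathbb T$ be the group of invertible complex diagonal matrices. Let $Y_n$ be the Zariski closure of $(\mathbb TU)^n$ in $GL_m(\mathbb C)$. It is irreducible, and $SUY_n\subset Y_{n+1}$ for all $S\in\mathbb T$. For some $n\ge1$ the two dimensions agree, and then $SUY_n=Y_{n+1}=UY_n$. So $Y_n$ is invariant under left multiplication by $\mathbb T$ and by $U^{-1}\mathbb TU$.

The Lie algebra of its stabilizer contains the diagonal matrices. It also contains the matrix with entries $(U^{-1})_{i1}U_{1j}$, none of which vanishes. Decomposing this matrix under conjugation by $\mathbb T$ shows that the algebra contains every matrix unit. Hence $Y_n=GL_m(\mathbb C)$.

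The product map is therefore a submersion outside a proper algebraic subset. In particular, it is a submersion at a point where all diagonal entries lie in $(0,1)$. These entries have a positive continuous joint density there, which proves the lemma. ∎

Fix $0\le j\le m$ and consider the chain $(h_t,F_t)$, where $F_t=A_tF_0$ is a $j$-dimensional subspace. We claim that it satisfies Doeblin's condition: at some fixed time, its laws from all initial points have a common nonzero minorant.

By the lower bound on (B.1), we may take the $y_t$ independent with density $k_*$. It suffices to minorize the law of $F_t$, since $(h_{t+1},F_{t+1})$ is a function of $(y_{t+1},F_t)$. Let $F_*$ be the span of the first $j$ coordinate vectors.

- If $F$ is close to $F_*$, write $F=QF_*$ with $Q$ close to the identity. The sets $OQ$ contain a common open set, and Haar measure is right invariant. So the $n$-step laws from a neighbourhood of $F_*$ have a common minorant.
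- For any $F$ and almost every $M\in O$, the space $UMF$ is transverse to $F_*^\perp$. A matrix $S$ whose last $m-j$ entries are much smaller than the others brings it close to $F_*$. So the probability of being in the above open neighbourhood after $n+1$ steps is positive. It is lower semicontinuous in $F$, hence bounded below.

These two facts prove the claim. The chain therefore converges exponentially in total variation, uniformly in its initial point, to a unique stationary law.

Let $\operatorname{vol}(A|_F)$ be the factor by which $A$ multiplies volume on $F$. The increments of $\ln\operatorname{vol}(A_t|_{F_0})$ are $j\ln\gamma+O(1+|y_t|)$, so their conditional second moments are bounded. Split them into martingale differences and a bounded function of the chain. This gives

$$
t^{-1}\ln\operatorname{vol}(A_t|_{F_0})\to G_j(\gamma)\quad\text{in }L^2,\text{ uniformly in }(h_0,F_0),\tag{B.2}
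$$

where $G_j(\gamma)$ is the stationary mean of the increment.

The map $F\mapsto SUF$ does not involve $\gamma$. By (B.1), the transition operator on bounded Borel functions is an entire function of $\gamma$. So is the conditional mean increment minus $j\ln\gamma$. At each real $\gamma$, including zero, Doeblin's condition makes $1$ a simple isolated eigenvalue. Its spectral projection is then analytic [27]. Thus $G_j(\gamma)-j\ln\gamma$ extends to a real-analytic function on $\mathbb R$.

Put $\lambda_j=G_j-G_{j-1}$. It is analytic on $(0,\infty)$ and tends to $-\infty$ as $\gamma\to0$. So it has finitely many zeros in each bounded interval. Let $\mathcal C$ be the set of these zeros, over all $j$ and all layers.

Fix $\gamma\notin\mathcal C$. In each layer let $u$ be the largest $j$ with $\lambda_j>0$, or zero if there is none. Let $E$ have dimension $u$, and choose an orthonormal basis $v_1,\dots,v_m$ whose first $u$ vectors span $E$. Up to factors depending only on $m$,

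$$
\|(A|_E)^{-1}\|\asymp\max_{i\le u}\frac{\operatorname{vol}(A|_{E\cap v_i^\perp})}{\operatorname{vol}(A|_E)},\qquad
\|\mathrm{pr}_{(AE)^\perp}A\|\asymp\max_{i>u}\frac{\operatorname{vol}(A|_{E+\mathbb Rv_i})}{\operatorname{vol}(A|_E)} .
$$

By (B.2), these have exponential growth rates $-\lambda_u<0$ and $\lambda_{u+1}<0$, with uniform convergence in $L^2$. The first term is absent if $u=0$, and the second if $u=m$. Taking the maximum over layers shows that the continuum model satisfies (5) on $K'$.

### Finite Vocabularies

For the model with token law $\mu$,

$$
\mathbb E\ln c_n=\int\ln c_n\ \prod_{t<n}\frac{\exp(o_t\cdot h_t+b_t)}{Z_\mu(h_t)}\ \mu(da_0)\cdots\mu(da_{n-1}).
$$

By (A.1), $|\ln c_n|\le C\sum_t(1+|a_t|)$. Suppose $\mu_k\to\mu$ weakly and $\sup_k\int \exp(s|a|)\,d\mu_k<\infty$ for every $s$. Then $Z_{\mu_k}\to Z_\mu>0$ in $C^1$ on compact sets. The integrands are continuous and grow at most exponentially. Hence $\mathbb E\ln c_n$ converges uniformly on $K'\times\mathcal G$.

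Apply this first to $\nu_R\to\nu$. It shows that (5) holds for $\nu_R$ for all large $R\le\infty$. Then apply it to the empirical measures $\mu_V\to\nu_R$, which satisfy the assumptions almost surely by the strong law of large numbers. Lemma 1 now gives part (a).

### Uniqueness of the Phase

Let $R<\infty$. For $|a|\le R$, the derivative bounds used in Appendix A are uniform. So is the margin in (5), for $\nu_R$ and for $\mu_V$ with $V$ large. Hence (A.8) holds, on one space $\mathcal B$ and with the same constants, for the operator $P$ of $\nu_R$ and the operators $P_V$ of $\mu_V$.

By (B.1), the one-step laws of the untruncated model have a common minorant. Truncation changes these laws by a total variation that tends to zero, uniformly in $h$, as $R\to\infty$. Enlarge $R_0$ so that for $R\ge R_0$ the one-step laws from any two states overlap by a fixed amount. Then $P$ strictly contracts total variation distances between probability measures. It permutes mutually singular phases, so it has only one phase $\pi$. Since $P\chi=\chi$,

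$$
P^tg=\pi(g)\chi+O(\rho^t\|g\|).\tag{B.3}
$$

Let $\lambda$ be one of the functionals defining $N_0$, and fix $t\ge1$. Then $\lambda P_V^t$ is the integral, against $\mu_V^{\otimes t}$, of the functionals $g\mapsto\lambda(\chi p_w\,g\circ f_w)$. These are averages over curved discs. By Lemma 4(ii), they depend continuously in norm on the word $w$, which ranges over a compact set, and on the normalizer $Z_{\mu_V}$. Weak convergence of $\mu_V$ therefore gives

$$
\|\lambda P_V^t-\lambda P^t\|_{\mathcal B^*}\to0\quad\text{as }V\to\infty.\tag{B.4}
$$

Suppose $P_V$ has at least two phases for infinitely many $V$. Then it has two cycles, or a cycle of length at least two. In the first case it has a fixed vector annihilated by $\pi$. In the second it has an eigenvalue of modulus one with nonpositive real part. So there are $g_V\in\mathcal B$ and $\zeta_V$ with

$$
\|g_V\|=1,\qquad P_Vg_V=\zeta_Vg_V,\qquad|\zeta_V|=1,
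$$

and either $\pi(g_V)=0$ or $|\zeta_V-1|\ge1$.

By (A.8), $N_0(g_V)\ge3/(8\Lambda)$. By relative compactness, along a subsequence, a single functional $\lambda$ from the family defining $N_0$ satisfies $|\lambda(g_V)|\ge1/(4\Lambda)$. Equations (B.3) and (B.4) give, for each fixed $t$,

$$
\zeta_V^t\,\lambda(g_V)=\pi(g_V)\lambda(\chi)+O(\rho^t)+o(1)\quad\text{as }V\to\infty .
$$

If $\pi(g_V)=0$, this contradicts the lower bound once $t$ and then $V$ are large. If $|\zeta_V-1|\ge1$, subtracting the identities for $t$ and $t+1$ gives the same contradiction. Thus $P_V$ has a single phase for all large $V$, and Theorem 1 with $k=1$ proves part (b). ∎
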